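# Sample variance of twice-rounded variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable of large variance $\sigma^2$ that is rounded to a unit $w_1$ and then to a unit $w_2$ might be expected to have variance $\sigma^2+(w_1^2+w_2^2)/12$. It is shown that, if $w_1/w_2$ is irrational, the remainder in this formula fails to vanish as $\sigma\to\infty$ for every location–scale family of densities with finite variance. The squared remainder, averaged over the mean and logarithmically over $\sigma$, has upper limit at least
$$\frac{w_1^2w_2^2}{15\sqrt5\,\ln\phi}\int_0^\infty\tau|\Phi'(\tau)|^2\,d\tau ,$$
where $\Phi$ is the standardized characteristic function and $\phi$ is the golden ratio. The bound is attained at $w_1/w_2=\phi$. For the normal distribution with any fixed mean, the remainder converges if the ratio is rational, is bounded without converging if the ratio is badly approximable, and is unbounded otherwise.

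## I. Introduction

Recorded data often pass through more than one rounding. A height read to the nearest inch may be archived in whole centimetres, and a digitized signal may be rescaled and digitized again. Let the two roundings be
$$Q_j(x)=w_j\left\lfloor \frac{x}{w_j}+\frac12-\delta_j\right\rfloor\qquad(j=1,2),$$
where $\delta_j\in[-1/2,1/2]$ fixes the method ($\delta_j=0$ rounds to the nearest multiple). Each rounding adds an error confined to a window of width $w_j$. If both errors were uniform, and independent of $x$ and of each other, the variance $s^2$ of $Q_2(Q_1(x))$ would exceed the variance $\sigma^2$ of $x$ by the sum of two Sheppard corrections [1]. In other words, the remainder
$$R=s^2-\sigma^2-\frac{w_1^2+w_2^2}{12}\tag{1}$$
would vanish.

Throughout, $x=\mu+\sigma u$, where $u$ has a fixed density $F$ with mean 0, variance 1 and characteristic function $\Phi$. For one rounding the analogous remainder is well understood. Janson [2] gives its Fourier series. An [3] traces its size to $\sigma\Phi'(\sigma)$, and finds that for the normal distribution and unit width it is $O(\sigma^2e^{-2\pi^2\sigma^2})$. Plaue and Gutzeit [4] give explicit bounds for densities of bounded variation. For a second rounding on a commensurable grid, exact formulas follow from Janson [5].

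One might expect an irrational ratio $\alpha=w_1/w_2$ to be the most favourable case, since the two errors then do become uniform and independent as $\sigma\to\infty$. We show that the conclusions of Ref. [3] extend to no such pair of units. Let $\langle\cdot\rangle=\lim_{M\to\infty}(2M)^{-1}\int_{-M}^M(\cdot)\,d\mu$ denote the average over the mean, and put
$$\phi=\frac{1+\sqrt5}2,\qquad J=\int_0^\infty|\tau\Phi'(\tau)|^2\,\frac{d\tau}{\tau}\in(0,\infty].$$

**Theorem A.** *For every such density $F$ and every irrational $\alpha$,*
$$\limsup_{T\to\infty}\frac1{\ln T}\int_{w_1}^{Tw_1}\langle R^2\rangle\,\frac{d\sigma}\sigma\ \ge\ \frac{w_1^2w_2^2\,J}{15\sqrt5\,\ln\phi}.\tag{2}$$
*If the continued fraction of $\alpha$ ends in an infinite string of 1's, the limit exists and equality holds.*

Write $\|t\|$ for the distance from $t$ to the nearest integer. Recall that $\alpha$ is *badly approximable* if $\inf_{k\ge1}k\|k\alpha\|>0$, or equivalently if it is irrational with bounded partial quotients. Such numbers form a null set.

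**Theorem B.** *Let $F$ be normal, let $\mu,\delta_1,\delta_2$ be arbitrary but fixed, and let $\sigma\to\infty$.*

1. *If $\alpha=p/q$ in lowest terms, then $R\to-w_2^2/(12q^2)$.*
2. *If $\alpha$ is badly approximable, then $R$ is bounded but has no limit.*
3. *For every other irrational $\alpha$, $R$ is unbounded.*

Part 1 is the familiar discrete form of Sheppard's correction (compare Theorem 6.1 of Ref. [5]) and is included for contrast.

## II. Theory

By rescaling we may take $w_1=1$ and $w_2=w=1/\alpha$. We write $e(t)=e^{2\pi it}$ and $\operatorname{sinc}t=t^{-1}\sin t$.

### A. rounding error as a function on the torus

Let $\psi(t)=t-\lfloor t\rfloor-1/2$. Away from the integers,
$$-\psi(t)=\sum_{k\ne0}\frac{e(kt)}{2\pi ik},\tag{3}$$
and the symmetric partial sums are uniformly bounded. Since $Q_j(x)=x-\delta_jw_j-w_j\psi(x/w_j+1/2-\delta_j)$, we have
$$Q_2(Q_1(x))=x-\delta_1-\delta_2w+\rho(\theta_1+\sigma u,\ \theta_2+\alpha\sigma u),$$
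where $\theta_1=\mu-\delta_1+1/2$, $\theta_2=\alpha(\mu-\delta_1)-\delta_2+1/2$, and
$$\rho(t_1,t_2)=-\psi(t_1)-w\,\psi\bigl(t_2-\alpha\psi(t_1)\bigr).$$
Therefore
$$s^2=\sigma^2+V+S,\qquad V=\operatorname{Var}\rho,\qquad S=2\,\mathbb E[\sigma u\,\rho].\tag{4}$$

The function $\rho$ is Riemann integrable on the torus $\mathbb R^2/\mathbb Z^2$. Integrating over $t_2$ first gives $\int\rho=0$ and $\int\rho^2=(1+w^2)/12$.

Suppose that $\alpha$ is irrational, and for integers $k,l$ write
$$\xi=k\alpha+l .$$
The expectation of $e(lt_1+kt_2)$ at the point $(\theta_1+\sigma u,\theta_2+\alpha\sigma u)$ has modulus $|\Phi(2\pi\sigma\xi)|$. Unless $k=l=0$, this tends to zero by the Riemann–Lebesgue lemma. Both $\rho$ and $\rho^2$ lie between trigonometric polynomials with arbitrarily close integrals. Hence $V\to(1+w^2)/12$, that is,
$$R=S+o(1)\qquad(\sigma\to\infty),\ \text{uniformly in }\mu.\tag{5}$$

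At fixed $\sigma$, both $V$ and $S$ are bounded functions of $(\theta_1,\theta_2)$. They are continuous almost everywhere, by Fubini's theorem and dominated convergence, and so are Riemann integrable. As $\mu$ varies, $(\theta_1,\theta_2)$ traces a line of irrational slope. By Weyl's equidistribution theorem, $\langle\cdot\rangle$ may therefore be computed as the average over the torus.

### B. Fourier coefficients

From equation (3), the coefficients of $e(lt_1+kt_2)$ in $\rho$ are
$$\hat\rho(l,0)=\frac1{2\pi il}\quad(l\ne0),\qquad \hat\rho(l,k)=\frac{(-1)^lw}{2\pi ik}\operatorname{sinc}(\pi\xi)\quad(k\ne0).$$
Since $\mathbb E[\sigma u\,e(\sigma\xi u)]=-i\sigma\Phi'(2\pi\sigma\xi)$, the coefficients of $S$ are $\hat S(0,0)=0$ and
$$\hat S(l,0)=-\frac{\sigma\Phi'(2\pi\sigma l)}{\pi l},\qquad \hat S(l,k)=-\frac{(-1)^lw}{\pi k}\operatorname{sinc}(\pi\xi)\,\sigma\Phi'(2\pi\sigma\xi).\tag{6}$$
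The coefficients with $k=0$ are the $\sigma\Phi'$ terms of Ref. [3]. The others have the same form, but their frequencies $\xi$ can be arbitrarily small.

### C. continued fractions

Let $p_n/q_n$ be the convergents of an irrational $\alpha$, and let $d_n=|q_n\alpha-p_n|$. The signs of $q_n\alpha-p_n$ alternate, and for $n\ge2$ we have [6]
$$q_nd_{n-1}+q_{n-1}d_n=1,\qquad \frac1{2q_n}<d_{n-1}<\frac1{q_n},\qquad \|k\alpha\|\ge d_{n-1}\ \ (0<k<q_n).\tag{7}$$

Choose $\tau_0>0$ with $\Phi'(\tau_0)\neq0$. At $\sigma=\tau_0/(2\pi d_n)$, equation (6) gives
$$|\hat S(-p_n,q_n)|\asymp \frac{w\sigma}{q_n}\asymp \frac{w\,q_{n+1}}{q_n}.\tag{8}$$
So each convergent revives the term $\sigma\Phi'$ at a new scale.

The effect can be large at ordinary scales, even for a rational ratio. For inches followed by centimetres, $\alpha=2.54$, and $(k,l)=(2,-5)$ gives $\xi=0.08$. For a normal distribution with $\sigma=2.8$ in, this term and its conjugate have amplitude $1.17\ \mathrm{cm}^2$. The two Sheppard corrections together are only $0.62\ \mathrm{cm}^2$.

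## III. Mean square remainder for unspecified mean

Let $\alpha$ be irrational and $J(t)=\int_0^t\tau|\Phi'(\tau)|^2d\tau$. For $\xi\ne0$,
$$\int_0^T|\sigma\Phi'(2\pi\sigma\xi)|^2\,\frac{d\sigma}{\sigma}=\frac{J(2\pi T|\xi|)}{4\pi^2\xi^2}.$$
Parseval's identity, equation (6) and Tonelli's theorem now give
$$I(T):=\int_0^T\langle S^2\rangle\frac{d\sigma}\sigma=\frac{w^2}{2\pi^4}\int_0^\infty\tau|\Phi'(\tau)|^2\,\tilde D\!\left(\frac{2\pi T}\tau\right)d\tau,\tag{9}$$
where
$$\tilde D(T)=\sum_{\substack{k\ge1,\ l\in\mathbb Z\\|\xi|\ge1/T}}\frac{\operatorname{sinc}^2(\pi\xi)}{k^2\xi^2}+\alpha^2\sum_{l\ge1/T}\frac1{l^4}.$$
For each $k$, the values of $l$ with $|\xi|>1/2$ contribute $O(k^{-2})$. Removing the factor $\operatorname{sinc}^2(\pi\xi)=1-O(\xi^2)$ from the remaining term also costs $O(k^{-2})$. Thus, uniformly in $T>0$,
$$\tilde D(T)=D(T)+O(1),\qquad D(T)=\sum_{\substack{k\ge1\\ \|k\alpha\|\ge1/T}}\frac1{k^2\|k\alpha\|^2}.\tag{10}$$

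Sums of this kind govern the $L^2$ discrepancy of lattices, through a Parseval argument due to Davenport [7]. They also govern the diffraction of quasicrystals near the origin [8]. For quadratic irrationals, Beck [9] proved
$$\sum_{k\le M}\frac1{k^2\|k\alpha\|^2}=4\pi^4c(\alpha)\ln M+O(1),\qquad\text{with}\quad c(\phi)=\frac1{30\sqrt5\ln\phi}.$$
For general $\alpha$, the estimate in Borda [10, Eq. (4)] has an error proportional to the sum of the partial quotients, which is too coarse to identify the minimizing $\alpha$. We therefore evaluate the sum up to a bounded error and then minimize it.

### A. evaluation of the sum

In this subsection and the next we may assume $0<\alpha<1$, since $D$ depends only on $\alpha$ modulo 1. Implied constants are absolute unless indicated. Fix $n\ge2$ and put
$$q=q_n,\quad d=d_{n-1},\quad y=q^{-2},\quad z=\alpha+iy,\quad Z=\sum_{k\ge1}\sum_{l\in\mathbb Z}\frac1{k^2|kz+l|^2}.$$

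We first compare $Z$ with $D(1/d)$. The terms of $Z$ with $|\xi|>1/2$ total $O(1)$, so only those with $|\xi|=\|k\alpha\|$ matter. By equation (7), any $q$ consecutive multiples of $\alpha$ are $d$-separated modulo 1.

Consider a block $jq\le k<(j+1)q$ with $j\ge1$. Its terms with $\|k\alpha\|\ge d$ contribute at most $2\zeta(2)(jqd)^{-2}=O(j^{-2})$ to either sum. At most two terms remain, and each contributes at most $k^{-4}y^{-2}\le j^{-4}$ to $Z$.

For $0<k<q$ we have $\|k\alpha\|\ge d$, and the corresponding terms of the two sums differ by at most $y^2\|k\alpha\|^{-4}$. These differences total at most $2\zeta(4)y^2d^{-4}=O(1)$. Hence
$$D(1/d)=\sum_{0<k<q}\frac1{k^2\|k\alpha\|^2}+O(1)=Z+O(1).\tag{11}$$

For non-real $z$ define
$$H(z)=\frac{90}{\pi^3}\sum_{k\ge1}\frac{\cot(\pi kz)}{k^3}.$$
This function has period 1 and is bounded on $|\operatorname{Im}z|\ge1/4$. It satisfies the reciprocity formula of Lerch [11],
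$$H(z)+z^2H(1/z)=z^3-5z+z^{-1},\tag{12}$$
which expresses that the residues of $t^{-3}\cot(\pi t)\cot(\pi zt)$ sum to zero. Taking imaginary parts in the partial fraction expansion of the cotangent gives
$$Z=-\frac{\pi^4}{90\,y}\operatorname{Im}H(z).\tag{13}$$

Now set
$$G(\omega,\omega')=\omega'^2H\!\left(\frac{\omega}{\omega'}\right)-\frac{\omega^3}{\omega'}+\frac52\,\omega\omega',\qquad P(\omega,\omega')=\omega^2-\omega'^2 .$$
Equation (12) says that $G$, like $P$, is antisymmetric. If $(\omega,\omega')$ is replaced by $(\omega-\omega',\omega')$, the periodicity of $H$ gives
$$G_{\rm old}-G_{\rm new}=-3\omega^2+3\omega\omega'+\tfrac32\omega'^2=-\tfrac32\,(P_{\rm old}+P_{\rm new}).\tag{14}$$
By antisymmetry, the two outer members are also equal for the replacement by $(\omega,\omega'-\omega)$.

We iterate this along the subtractive Euclidean algorithm. Start from $(a,b;A,B)=(\alpha,1;1,0)$ and repeat the step
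$$(a,b;A,B)\mapsto\begin{cases}(a-b,\,b;\ A+B,\,B)&\text{if }a>b,\\ (a,\,b-a;\ A,\,A+B)&\text{if }a<b.\end{cases}$$
Each step preserves $Ab+Ba=1$. Each partial quotient of $\alpha$ corresponds to a run of steps of one kind. We stop after the $n$th run, when $(a,A)$ and $(b,B)$ are $(d_{n-1},q_{n-1})$ and $(d_n,q_n)$ in some order.

The numbers $\omega=a+iAy$ and $\omega'=b-iBy$ undergo exactly the replacements in equation (14), and
$$\operatorname{Im}P=2yY,\qquad Y:=Aa+Bb .$$
Initially $(\omega,\omega')=(z,1)$, so $\operatorname{Im}G=\operatorname{Im}H(z)+O(y)$.

In the final state, antisymmetry lets us estimate $|G|$ with $\omega'$ taken as the number whose real part is $d$. Then $|\omega|,|\omega'|\le2/q$ and $|\omega'|\ge1/(2q)$, while $|\operatorname{Im}(\omega/\omega')|=y/|\omega'|^2\ge1/4$. So the final value of $G$ is $O(q^{-2})=O(y)$. Summing equation (14) and using equations (11) and (13), we obtain
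$$D(1/d)=\frac{\pi^4}{15}\sum_{\rm steps}\frac{Y_{\rm old}+Y_{\rm new}}2+O(1).\tag{15}$$
This is a version, for arbitrary irrationals, of the classical formulas that express zeta values of real quadratic fields as sums over quadratic forms (see Zagier [12]).

### B. the golden ratio as the extreme case

As is customary in ergodic optimization, we compare each term of equation (15) with increments that telescope. Put
$$\Lambda=\ln\frac{A+B}{a+b},\qquad \Gamma=(Ab-Ba)(Aa-Bb).$$
The quantities $Y,\Lambda,\Gamma$ are unchanged by swapping $(a,A)$ with $(b,B)$, so it suffices to examine a step with $a>b$. Let
$$r=Bb,\qquad t=Ab-B(a-b).$$
Since $Ab+B(a-b)+r=1$, we have $0<r<1$ and $|t|\le1-r$.

The step changes $Ab-Ba$ from $t-r$ to $t+r$ and leaves $Bb=r$ fixed. In every state $4(Aa)(Bb)=1-(Ab-Ba)^2$. It follows that
$$\frac{Y_{\rm old}+Y_{\rm new}}2=\frac{1+3r^2-t^2}{4r},\qquad \Gamma_{\rm new}-\Gamma_{\rm old}=\frac{1-5r^2-3t^2}2,$$
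$$\Lambda_{\rm new}-\Lambda_{\rm old}=\ln\frac{(A+2B)b\cdot B(a+b)}{(A+B)b\cdot Ba}=\ln\frac{(1+3r)^2-t^2}{(1+r)^2-t^2}.$$
Introduce the constants
$$\kappa=\frac1{\sqrt5\ln\phi}=0.929\ldots,\qquad \eta=\frac1{2\sqrt5}\left(\frac12+\frac{5\kappa}{\phi^3}\right)=0.357\ldots$$
Then
$$\frac{Y_{\rm old}+Y_{\rm new}}2=\kappa(\Lambda_{\rm new}-\Lambda_{\rm old})+2\eta(\Gamma_{\rm new}-\Gamma_{\rm old})+\Delta(r,t),\tag{16}$$
where
$$\Delta(r,t)=\frac{1+3r^2-t^2}{4r}+\eta(5r^2+3t^2-1)-\kappa\ln\frac{(1+3r)^2-t^2}{(1+r)^2-t^2}.$$

We claim that $\Delta\ge0$. The logarithm is a convex function of $t^2$, so $\Delta$ is concave in $t^2$. Only $t=0$ and $t=1-r$ need checking.

At $t=0$,
$$\Delta(r,0)=\frac1{4r}+\frac{3r}4+\eta(5r^2-1)-2\kappa\ln\frac{1+3r}{1+r}$$
is convex in $r$. At $r=1/\sqrt5$ we have $(1+3r)/(1+r)=\phi$ and $(1+3r)(1+r)=4\phi^3/5$. The value and the derivative there are
$$\frac2{\sqrt5}-2\kappa\ln\phi=0,\qquad -\frac12+2\sqrt5\,\eta-\frac{5\kappa}{\phi^3}=0 .$$
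Hence $\Delta(r,0)\ge0$.

At $t=1-r$ we use $\ln v\le v/e$, $2\kappa/e<7/10$ and $\eta>1/3$. Since $8r^2-6r+2>0$,
$$\begin{aligned}\Delta(r,1-r)&=\frac{1+r}2+\eta(8r^2-6r+2)-\kappa\ln(2+2r)\\ &\ge\frac{8r^2-6r+2}3-\frac{1+r}5=\frac{40r^2-33r+7}{15}>0,\end{aligned}$$
because $33^2<4\cdot40\cdot7$. This proves the claim.

Initially $\Lambda$ and $\Gamma$ are $O(1)$. In the final state, equation (7) gives $|\Gamma|\le1$ and $\Lambda=2\ln(1/d)+O(1)$. Equations (15) and (16) therefore yield
$$D(1/d)=\frac{2\pi^4\kappa}{15}\ln\frac1d+\frac{\pi^4}{15}\sum_{\rm steps}\Delta(r,t)+O(1).\tag{17}$$
In particular, for every irrational $\alpha$ and every $n\ge2$,
$$\sum_{0<k<q_n}\frac1{k^2\|k\alpha\|^2}\ \ge\ \frac{2\pi^4}{15\sqrt5\,\ln\phi}\,\ln q_n-O(1).\tag{18}$$
As a by-product, Beck's constant satisfies $c(\alpha)\ge c(\phi)$ for all quadratic irrationals.

Suppose now that the partial quotients are eventually 1. In all late steps, labelled so that $a>b$, we have $a/b=\phi$, and $A/B\to1/\phi$ geometrically. Hence
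$$r=\frac1{A/B+a/b}\to\frac1{\sqrt5},\qquad t=r\left(\frac AB-\frac ab+1\right)\to0$$
geometrically, and $\sum\Delta$ stays bounded. Since $D$ is monotone and $d_{n-1}/d_n$ is bounded, it follows that for these $\alpha$
$$D(T)=\frac{2\pi^4\kappa}{15}\ln T+O_\alpha(1)\qquad(T\ge1).\tag{19}$$

### C. the sharp bound and examples

The function $\tilde D$ is nonnegative and nondecreasing. So for every fixed $t>0$, equation (9) gives
$$I(T)\ge\frac{w^2}{2\pi^4}\,J(t)\,\tilde D(2\pi T/t).\tag{20}$$
Take $T=t/(2\pi d_{n-1})$, apply equations (10) and (17), and let first $n$ and then $t$ tend to infinity. The result is
$$\limsup_{T\to\infty}\frac{I(T)}{\ln T}\ge \frac{w^2\kappa J}{15}.$$

If equation (19) holds, equation (20) gives the same bound for the lower limit. In that case we also have, for $T\ge1$,
$$\tilde D(2\pi T/\tau)\le\frac{2\pi^4\kappa}{15}\left(\ln T+\ln^+\frac{2\pi}\tau\right)+O_\alpha(1).$$
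When $J<\infty$, inserting this in equation (9) and using $|\Phi'|\le1$ gives $I(T)\le(w^2\kappa J/15)\ln T+O(1)$. So $I(T)/\ln T\to w^2\kappa J/15$, whether $J$ is finite or not.

Finally, $I(1)$ is finite because $|S|\le(1+w)\sigma$. By equation (5) and Minkowski's inequality, the square roots of the logarithmic averages of $\langle R^2\rangle$ and $\langle S^2\rangle$ differ by $o(1)$. Restoring the unit $w_1$ completes the proof of Theorem A. ∎

Since $\langle S\rangle=0$, we have $\langle R\rangle\to0$. The summed correction is thus asymptotically right on average over the mean, and equation (2) measures the scatter about that average. Consequently the same lower bound holds for any other correction that does not depend on $\mu$, even one that depends on $\sigma$ and $F$.

For the three distributions examined in Ref. [3], Theorem A gives the following bounds at every irrational ratio.

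| distribution | $J$ | lower bound for $\limsup_{\sigma\to\infty}\langle R^2\rangle^{1/2}$ |
|---|---|---|
| Laplace | $1/3$ | $0.143\,w_1w_2$ |
| normal | $1/2$ | $0.176\,w_1w_2$ |
| uniform | $\infty$ | $\infty$ |

For nearly equal units the whole correction is about $w_1w_2/6$. In the normal case the root-mean-square remainder therefore exceeds the correction itself at arbitrarily large $\sigma$.

At the other extreme, the trivial bound $R=O(\sigma)$ is nearly attained. Fix $F$ and any positive function $\varepsilon(\sigma)\to0$. Construct $\alpha$ by choosing each $q_{n+1}$ so large that $\varepsilon(\sigma)\le q_n^{-2}$ for all $\sigma\ge\tau_0q_{n+1}/(2\pi)$. Equations (5) and (8) then give $\langle R^2\rangle^{1/2}\ge\varepsilon(\sigma)\sigma$ along a sequence $\sigma\to\infty$.

## IV. Normal distributions

Theorem A leaves open whether particular means escape the failure. For the normal distribution we show that none does. The sums that arise are smoothed versions of the sums $\sum\psi(N\alpha)$ studied by Hecke and by Ostrowski [13].

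Let $g(u)=uF(u)$, $\nu=\mu-\delta_1$ and $\theta=1/2-\delta_2$. The first rounding contributes $-2\int g(v/\sigma)\psi(\theta_1+v)\,dv$ to $S$. Two integrations by parts show that this is $O(1/\sigma)$.

On the cell $Q_1(x)=N$, the second term of $\rho$ is the constant $-w\psi(N\alpha+\theta)$. Applying the midpoint rule to $g(v/\sigma)$ on all cells costs $O(\sigma^{-1}\int|g''|)$ in total. Thus, uniformly in $\mu$,
$$S=-2w\sum_{N\in\mathbb Z}\psi(N\alpha+\theta)\,g\!\left(\frac{N-\nu}\sigma\right)+O(1/\sigma).\tag{21}$$

### A. rational ratio

If $\alpha=p/q$, then $\psi(N\alpha+\theta)$ is constant on residue classes modulo $q$. Since $\int g=0$, Poisson summation on each class gives $S\to0$.

Moreover $x$ modulo $q$ becomes uniform. Under the uniform law the two rounding errors are independent, and the second is uniform on $q$ points with spacing $w/q$. Hence $V\to[1+w^2(1-q^{-2})]/12$, which proves part 1 of Theorem B.

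### B. irrational ratio

At most one $N$ now has $N\alpha+\theta\in\mathbb Z$. Its term in equation (21) is bounded, and tends to zero for fixed $\mu$ because $g(0)=0$. We may therefore insert the series (3) and apply Poisson summation in $N$. Together with equation (5), this gives
$$R=2w\sigma^2\lim_{K\to\infty}\sum_{0<|k|\le K}\sum_{l}\frac{e(k\theta+\nu\xi)}k\,\xi\,e^{-2\pi^2\sigma^2\xi^2}+o(1).\tag{22}$$

For a convergent of $\alpha$, write $q=q_n$, $\epsilon=q_n\alpha-p_n$ and $\lambda=1/(q|\epsilon|)>1$. We use only convergents for which
$$k\|k\alpha\|\ge c/\lambda\qquad(1\le k\le q),\tag{23}$$
where $c>0$ is independent of $n$.

If $\alpha$ is badly approximable, all convergents qualify and $\lambda$ is bounded. Otherwise we take the integers $q$ at which $k\|k\alpha\|$ reaches a new minimum. By Legendre's criterion [6] these are eventually denominators of convergents, and $\lambda\to\infty$ along them. From here on, implied constants may depend on $\alpha$ but not on $n$.

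For a Schwartz function $W$ define
$$M_n(W)=\lim_{K\to\infty}\sum_{0<|k|\le K}\sum_l\frac qk\,e(k\theta+\nu\xi)\,W(\xi/\epsilon).$$
With $W_\tau(y)=y\,e^{-2\pi^2\tau^2y^2}$, equation (22) becomes
$$R=2w\lambda\tau^2\operatorname{sgn}(\epsilon)\,M_n(W_\tau)+o(1)\qquad\text{at }\sigma=\tau/|\epsilon|.\tag{24}$$

Change the basis of $\mathbb Z^2$ by writing $(k,l)=j(q_n,-p_n)+m(q_{n+1},-p_{n+1})$, and put $\beta=d_{n+1}/d_n$. By equation (7),
$$y:=\frac\xi\epsilon=j-m\beta,\qquad \frac kq=y+m\lambda,\qquad e(k\theta+\nu\xi)=e(j\gamma+m\gamma')$$
for some real $\gamma,\gamma'$ depending on $n$.

For $m\ne0$, reading $q/k$ as zero when $k=0$, we have
$$\left|\frac{\lambda q}k-\frac1m\right|=O\!\left(\frac{(1+|y|)^3}{m^2}\right).\tag{25}$$
Indeed, the left side equals $|yq/(mk)|$ when $k\ne0$, and $1/|m|$ when $k=0$. If $|y|\le|m|/2$, then $|k/q|\ge|m|/2$, which suffices. If $|y|>|m|/2$, we use $1/|m|<2|y|/m^2$ together with $|q/k|=O(1+|y|)$. The last bound is trivial for $|k|>q$, and for $0<|k|\le q$ it follows from equation (23), since $|ky/q|=\lambda|k\xi|\ge c$.

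Separating the terms with $m=0$, we obtain
$$M_n(W)=\sum_{j\ne0}\frac{e(j\gamma)}jW(j)+\frac{E_1+E_2}\lambda,\tag{26}$$
where
$$E_1=\sum_{m\ne0}\frac{e(m\gamma')}m\sum_je(j\gamma)W(j-m\beta),\qquad E_2=O\Bigl(\sum_{m\ne0}\frac1{m^2}\sum_j(1+|y|)^3|W(y)|\Bigr).$$

The sum over $m$ in $E_1$ is taken symmetrically. To justify this, compare the cutoffs $|k|\le K$ and $|m|\le K'=K/(q\lambda)$. A term admitted by only one of them has $|y|\ge\bigl||m|-K'\bigr|$. Such terms total $O\bigl(\sum_{m\ge1}m^{-1}(1+|m-K'|)^{-2}\bigr)$, which tends to zero.

Let $\hat W(s)=\int W(y)e(-sy)\,dy$. Poisson summation in $j$ gives
$$E_1=\sum_{h\in\mathbb Z}\hat W(h-\gamma)\sum_{m\ne0}\frac{e(m\gamma_h)}m,\qquad\gamma_h=\gamma'+(\gamma-h)\beta.\tag{27}$$
The inner sums have uniformly bounded partial sums. Hence $|E_1|+|E_2|$ and $|M_n(W)|$ are bounded by a Schwartz seminorm of $W$ that does not depend on $n$.

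If $\alpha$ is badly approximable, every large $\sigma$ equals $\tau/d_n$ for some $n$, with $\tau$ in a fixed compact subset of $(0,\infty)$. Since $\lambda$ is bounded, equation (24) shows that $R$ is bounded.

### C. absence of a limit

Suppose, for a contradiction, that either

- (a) $\alpha$ is badly approximable and $R$ converges, or
- (b) $\alpha$ is irrational but not badly approximable, and $R$ is bounded.

Pass to a subsequence along which $\operatorname{sgn}\epsilon$ is constant, $1/\lambda$ converges, and $\gamma\to\gamma_\infty$ modulo 1. We have $\int\operatorname{sgn}(y)W_\tau(y)\,dy=(2\pi^2\tau^2)^{-1}$. So by equation (24) there is a constant $C_0$, equal to zero in case (b), such that
$$M_n(W)\to C_0\int\operatorname{sgn}(y)\,W(y)\,dy\tag{28}$$
for $W=W_\tau$ and every $\tau>0$.

By the uniform seminorm bound, the functions satisfying equation (28) form a closed subspace of the Schwartz space. Repeated differentiation of $W_\tau$ with respect to $\tau^2$ shows that this subspace contains all odd Hermite functions. Hermite expansions converge in the Schwartz topology, so equation (28) holds for every odd Schwartz function.

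We now isolate single frequencies. Let $\chi$ be an even smooth function supported in $[-1,1]$ with $\chi(0)=1$. For an integer $L\ge2$ and $j_0\in\{1,2\}$, take
$$W(y)=\chi\bigl(L(y-j_0)\bigr)-\chi\bigl(L(y+j_0)\bigr).$$
The first sum in equation (26) is then $2\cos(2\pi j_0\gamma)/j_0$, and the right side of equation (28) is $O(1/L)$.

In case (b), $(E_1+E_2)/\lambda\to0$ because $\lambda\to\infty$.

In case (a), the partial quotients of $\beta$ are a tail of those of $\alpha$. Thus $\|m\beta\|\ge c'/|m|$ for $m\neq0$, with $c'>0$ independent of $n$. A nonzero value $W(j-m\beta)$ with $m\ne0$ then requires $|m|\ge c'L$, and so $E_2=O(1/L)$.

We may likewise restrict $E_1$ to $|m|\ge c'L$ before passing to equation (27). By partial summation and the uniform bound above, the inner sum becomes $O\bigl(\min\{1,(L\|\gamma_h\|)^{-1}\}\bigr)$. Any $L$ consecutive $\gamma_h$ are $(c'/L)$-separated modulo 1, so these bounds total $O(\ln L)$ over each block of $L$ indices. Since $\hat W(s)=O\bigl(L^{-1}(1+|s|/L)^{-2}\bigr)$, it follows that $E_1=O(L^{-1}\ln L)$, uniformly in $n$.

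In either case, letting first $n$ and then $L$ tend to infinity gives
$$\cos(2\pi\gamma_\infty)=\cos(4\pi\gamma_\infty)=0 .$$
This contradicts $\cos2t=2\cos^2t-1$, and completes the proof of Theorem B. ∎

For a normal variable with any fixed mean, then, the excess variance $s^2-\sigma^2$ after two roundings has a finite limit as $\sigma\to\infty$ if and only if the two units are commensurable.
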